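\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\Sys}{\mathsf{S}}
\newcommand{\capa}{\mathsf{cap}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\brho}{\bm{\rho}}
\newcommand{\bxi}{\bm{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Derivation of the Capacity of\\
Count-Constrained ICI-Free Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kashyap--Roth--Siegel formula for the capacity of $q$-ary ICI-free
systems is derived by deleting symbols from the output of a memoryless
source. The proof covers every count constraint that gives positive total
frequency to the low symbols and to the high symbols, and it relies only
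on the weak law of large numbers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Fix an alphabet $\Sigma$ of $q\ge2$ symbols, of which $a\ge1$ are
\emph{low}, $b\ge1$ are \emph{high}, and the remaining $q-a-b\ge0$ are
\emph{intermediate}. Denote these three classes by $L$, $H$, and~$I$.
A word of length three is \emph{forbidden} if it belongs to $HLH$, that
is, if it has a low symbol between two high ones. The
\emph{inter-cell interference free} (ICI-free) system
$\Sys=\Sys_{q;a,b}$ is the set of words over $\Sigma$ that have no
forbidden substring.

A \emph{count constraint} is a probability vector
$\bp=(p_s)_{s\in\Sigma}$ of target frequencies. Write
$\rho_X=\sum_{s\in X}p_s$ and $\brho=(\rho_L,\rho_I,\rho_H)$.
We assume throughout, as in~\cite{KRS}, that $\rho_L>0$ and $\rho_H>0$;
individual entries of $\bp$ may vanish, and so may $\rho_I$.
Let $T_n(\varepsilon)$ be the set of words of length $n$ in $\Sys$ in
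which the count of every symbol $s$ differs from $p_sn$ by less than
$\varepsilon n$. With logarithms to base~$2$, the \emph{capacity} under
the count constraint is
\begin{equation}
\label{eq:cap}
\capa(\Sys_{q;a,b},\bp)=\lim_{\varepsilon\to0^+}\,
\limsup_{n\to\infty}\frac1n\log|T_n(\varepsilon)| \; .
\end{equation}

This quantity arises in coding for flash memories. Qin, Yaakobi, and
Siegel~\cite{QYS} computed it for balanced binary words.
Chee \emph{et al.}~\cite{Chee} enumerated the words of a given
composition and reduced the capacity to a numerical maximization in two
variables. Kashyap, Roth, and Siegel~\cite[Theorems~3 and~4]{KRS} then
found an exact expression, and theirs is the only derivation of it known
to us. It starts from a result of Marcus and Roth~\cite{MR} that gives
the capacity as a maximum over Markov chains, passes by convex duality to
a minimization involving a Perron eigenvalue, and solves a pair of
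bivariate cubic equations for the critical point. A separate argument
reduces general alphabets to the ternary one. General methods based on
multivariate generating functions are also available for counting
problems of this kind~\cite{PW},~\cite{LMRS}.

Here we obtain the full result of~\cite{KRS} without these tools. Draw a
word from a memoryless source, and delete the last two symbols of every
forbidden substring. What remains is ICI-free, and the total weight of the
words that collapse to a given word depends only on the composition of
that word. It is therefore enough to tune the source so that the surviving
symbols have frequencies~$\bp$. This takes one equation in one unknown,
the rate of deletions. Section~\ref{sec:source} analyzes the deletion map,
and Section~\ref{sec:comp} tunes the source.

The ingredients are classical. The deletion map is an analogue of the
substitution that recovers all words from Smirnov words, those with no two
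equal neighbors~\cite[Sec.~III.7]{FS}. The blocks that it collapses are
clusters in the sense of Goulden and Jackson~\cite{GJ}; maps that rewrite
clusters were recently used in~\cite{BMR} to compare letter frequencies.
Our two bounds follow the usual Kraft-inequality and typical-set
arguments~\cite{CT}. The contribution of this note is to combine these
ideas into a proof of the capacity formula.

\section{Deletions from a Memoryless Source}
\label{sec:source}

A \emph{phrase} is either a single symbol of $L\cup I$ or a word in
$H(LH)^k$ for some $k\ge0$. We \emph{parse} a word $\bx$ from left to
right, each time cutting off the longest possible phrase. Let
$\phi(\bx)$ be the word formed by the initial symbols of the resulting
phrases. For example, if $L=\{0\}$ and $H=\{1\}$, then
\[
\bx=10101\,|\,1\,|\,0\,|\,0\,|\,101\,|\,0
\quad\text{gives}\quad \phi(\bx)=110010 \; .
\]
The non-initial symbols of a phrase form low--high pairs, each preceded by
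a high symbol. Conversely, a low--high pair that follows a high symbol is
absorbed into the phrase of that symbol, since phrases are taken as long
as possible. Thus $\phi$ deletes exactly the last two symbols of each
forbidden substring of~$\bx$, and the deleted pairs are disjoint.

\begin{lemma}
\label{lem:parse}
A sequence of phrases $\bu_1,\ldots,\bu_n$ is the parsing of its
concatenation if and only if its initial symbols form a word of~$\Sys$.
\end{lemma}

\begin{proof}
The sequence fails to be the parsing exactly when some $\bu_j$ can be
lengthened, that is, when $\bu_j$ starts with a high symbol and is
followed by a low--high pair. A phrase that starts with a low symbol has
length one. So this happens exactly when $\bu_j,\bu_{j+1},\bu_{j+2}$
start with a high, a low, and a high symbol.
\end{proof}

Call a probability vector $\bmu=(\mu_s)_{s\in\Sigma}$ \emph{admissible}
if $\mu_s>0$ whenever $p_s>0$. For such a vector, put
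$\mu_X=\sum_{s\in X}\mu_s$, and give each word $\bx$ the weight
$\mu(\bx)=\prod_j\mu_{x_j}$. Summing a geometric series, we find that the
phrases starting with $s$ have total weight
\[
\nu_s=
\begin{cases}
\mu_s/(1-\mu_L\mu_H) & \text{if } s\in H,\\
\mu_s & \text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:parse}, $\phi$ takes values in $\Sys$, and each preimage
of a word $\bw\in\Sys$ arises exactly once when every symbol $w_j$ is
replaced by an arbitrary phrase starting with~$w_j$. Hence
\begin{equation}
\label{eq:fiber}
\sum_{\bx:\,\phi(\bx)=\bw}\mu(\bx)=\prod_j\nu_{w_j}=:\nu(\bw)
\qquad(\bw\in\Sys) \; .
\end{equation}
Omitting the terms with $p_s=0$, define
\[
R(\bmu)=-\sum_s p_s\log\nu_s \; ,
\]
and let $c=\sum_{s:\,\mu_s>0}|\log\nu_s|$. Every
$\bw\in T_n(\varepsilon)$ with $\nu(\bw)>0$ then satisfies
\begin{equation}
\label{eq:flat}
2^{-n(R(\bmu)+c\varepsilon)}\le\nu(\bw)\le
2^{-n(R(\bmu)-c\varepsilon)} \; .
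\end{equation}

\begin{proposition}
\label{prop:source}
Every admissible $\bmu$ satisfies
$\capa(\Sys,\bp)\le R(\bmu)$. Equality holds if, with
$\theta=\mu_L\mu_H^2$,
\begin{equation}
\label{eq:match}
(1-2\theta)\,p_s=
\begin{cases}
\mu_s(1-\theta/\mu_L) & \text{for } s\in L,\\
\mu_s & \text{for } s\in I,\\
\mu_s(1-\theta/\mu_H) & \text{for } s\in H.
\end{cases}
\end{equation}
\end{proposition}

\begin{proof}
Let $\bxi=\xi_1\xi_2\ldots$ consist of independent symbols with
distribution~$\bmu$.

\emph{Upper bound.} Since $R$ is continuous on admissible vectors, we may
assume in this part that all $\mu_s$ are positive. For each word $\bx$
that parses into exactly $n$ phrases, consider the event that $\bxi$
begins with $\bx$ followed by two low symbols. It has probability
$\mu(\bx)\mu_L^2$. The first of the two low symbols cannot lie in a phrase
of length greater than one. So, on this event, $\bx$ consists of the first
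$n$ phrases of every sufficiently long prefix of~$\bxi$. The events are
therefore disjoint, and \eqref{eq:fiber} and~\eqref{eq:flat} give
\[
|T_n(\varepsilon)|\,2^{-n(R(\bmu)+c\varepsilon)}
\le\sum_{\bw\in\Sys\cap\Sigma^n}\nu(\bw)\le\mu_L^{-2} \; .
\]
By~\eqref{eq:cap}, $\capa(\Sys,\bp)\le R(\bmu)$.

\emph{Lower bound.} Assume~\eqref{eq:match}, fix $\varepsilon>0$, and let
$W_m=\phi(\xi_1\ldots\xi_m)$. By the weak law of large numbers, the
frequency in $\xi_1\ldots\xi_m$ of each substring $\bu$ of length at most
three tends in probability to $\mu(\bu)$. (Grouping the starting positions
modulo~$3$ gives independent trials.) The number of deleted copies of $s$,
divided by $m$, thus tends to $\mu_H\mu_s\mu_H=\mu_s\theta/\mu_L$ for
$s\in L$, and to $\mu_H\mu_L\mu_s=\mu_s\theta/\mu_H$ for $s\in H$.
By~\eqref{eq:match}, the count of any symbol $s$ in $W_m$, divided by $m$,
tends to $(1-2\theta)p_s$. Also, $1-2\theta>\frac12$, because
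$\theta<\mu_L\mu_H\le\frac14$.

For all large $m$, therefore, $W_m$ lies in
$\bigcup_{m/2\le n\le m}T_n(\varepsilon)$ with probability at least
$\frac12$. Some $n$ in this range accounts for probability at least
$1/(2m)\ge1/(4n)$. Since $\Pr\{W_m=\bw\}\le\nu(\bw)$
by~\eqref{eq:fiber}, we get from~\eqref{eq:flat} that
\[
\frac1{4n}\le\sum_{\bw\in T_n(\varepsilon)}\nu(\bw)
\le|T_n(\varepsilon)|\,2^{-n(R(\bmu)-c\varepsilon)} \; .
\]
This holds for infinitely many $n$, so $\capa(\Sys,\bp)\ge R(\bmu)$.
\end{proof}

\section{Evaluation of $\capa(\Sys_{q;a,b},\bp)$}
\label{sec:comp}

\subsection{One Formula for All $q\ge2$}

It remains to solve~\eqref{eq:match}. Suppose that $t$ low--high pairs are
deleted per source symbol. For the survivors to have class frequencies
$\brho$, the source must have class frequencies
\begin{align*}
\alpha_L(t)&=(1-2t)\rho_L+t \; ,\\
\alpha_I(t)&=(1-2t)\rho_I \; ,\\
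\alpha_H(t)&=(1-2t)\rho_H+t \; .
\end{align*}
Such a source produces forbidden words at rate
$\alpha_L(t)\alpha_H(t)^2$, so $t$ should be a root of
\[
f(t)=\alpha_L(t)\,\alpha_H(t)^2-t \; .
\]
As $f(0)=\rho_L\rho_H^2>0$ and $f(\frac12)=-\frac38$, the polynomial $f$
has a least positive root $\theta$, and $\theta<\frac12$. We abbreviate
$\alpha_X(\theta)$ to $\alpha_X$, write $\ent$ for the Shannon entropy,
and use the convention $0^0=1$.

\begin{theorem}
\label{thm:main}
For every count constraint $\bp$ with $\rho_L,\rho_H>0$,
\begin{equation}
\label{eq:main}
\capa(\Sys_{q;a,b},\bp)=\ent(\bp)-\ent(\brho)
+\log\frac{(1-\alpha_L\alpha_H)^{\rho_H}}
{\alpha_L^{\rho_L}\alpha_I^{\rho_I}\alpha_H^{\rho_H}} \; .
\end{equation}
\end{theorem}

\begin{proof}
For $s\in X\in\{L,I,H\}$ put $\mu_s=p_s\alpha_X/\rho_X$, read as $0$ if
$\rho_X=0$. Then $\mu_X=\alpha_X$, so $\bmu$ is an admissible probability
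vector with $\mu_L\mu_H^2=\theta$. For $s\in I$ we have
$\mu_s=(1-2\theta)p_s$, and for $s\in X\in\{L,H\}$,
\[
\mu_s(1-\theta/\mu_X)=p_s(\alpha_X-\theta)/\rho_X=(1-2\theta)p_s \; .
\]
Thus~\eqref{eq:match} holds. By Proposition~\ref{prop:source}, the
capacity is
\[
R(\bmu)=\ent(\bp)-\sum_{X:\,\rho_X>0}\rho_X\log\frac{\alpha_X}{\rho_X}
+\rho_H\log(1-\alpha_L\alpha_H),
\]
which is~\eqref{eq:main}.
\end{proof}

For balanced binary words, $\alpha_L=\alpha_H=\frac12$, and
\eqref{eq:main} returns the value $\frac12\log3$ found in~\cite{QYS}.

\subsection{The Form Given by Kashyap, Roth, and Siegel}

The result of~\cite{KRS} is Theorem~\ref{thm:main} written in the
variables $\lambda=1/\alpha_L$ and $y=\alpha_I/\alpha_L$. It involves the
cubic
\[
Z(x)=(1-2\rho_L)(\rho_Lx-1)x^2
+\bigl((\rho_L-\rho_H)x-(1-2\rho_H)\bigr)^2,
\]
whose terms we have grouped as in~\cite[Appendix~C]{KRS}.

\begin{theorem}[{\cite[Theorems~3 and~4]{KRS}}]
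\label{thm:KRS}
If $\rho_L,\rho_H>0$, then
\begin{equation}
\label{eq:reduce}
\capa(\Sys_{q;a,b},\bp)=\capa(\Sys_{3;1,1},\brho)
+\ent(\bp)-\ent(\brho)
\end{equation}
and
\begin{equation}
\label{eq:KRS}
\capa(\Sys_{3;1,1},\brho)=\log\left[\frac{\lambda}{y^{\rho_I}}
\left(\frac{\lambda^2-\lambda+y+1}{\lambda^2(\lambda-y-1)}
\right)^{\rho_H}\right],
\end{equation}
with the following values of $\lambda$ and $y$.
\begin{itemize}
\item
For $\rho_L\ne\frac12$, the number $\lambda$ is positive; it is the
largest real root of $Z$ when $\rho_L<\frac12$ and the smallest when
$\rho_L>\frac12$. In both cases $y=\rho_I(\lambda-2)/(1-2\rho_L)$.
\item
For $\rho_L=\frac12$, we have $\lambda=2$. Here $y=0$ when $\rho_I=0$, and
otherwise $y=2\sqrt{1+\tau+\tau^2}-1-2\tau$ with $\tau=\rho_H/\rho_I$.
\end{itemize}
\end{theorem}

The substitution is carried out in the Appendix.

\section{Discussion}
\label{sec:discuss}

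The proof of Theorem~\ref{thm:main} had three steps.
\begin{enumerate}
\item
Summing a geometric series to obtain the product
formula~\eqref{eq:fiber}.
\item
Bounding $|T_n(\varepsilon)|$ from above by a disjointness argument and
from below by the law of large numbers.
\item
Choosing the deletion rate $\theta$ by the intermediate value theorem.
\end{enumerate}

These steps explain several features of the formula in~\cite{KRS}. On the
ternary alphabet, $R(\bmu)$ is the dual objective of that paper, in the
coordinates $\lambda=1/\mu_L$ and $y=\mu_I/\mu_L$. We never have to
differentiate it, because the matching of frequencies
in~\eqref{eq:match} already certifies a minimizer. The equation
$Z(\lambda)=0$ says that pairs are deleted at the rate at which forbidden
words occur. The case distinction at $\rho_L=\frac12$ comes only from the
choice of variable: $\alpha_L(t)$ is increasing for $\rho_L<\frac12$,
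constant for $\rho_L=\frac12$, and decreasing for $\rho_L>\frac12$.

The price of this economy is generality. The map $\phi$ is built for the
pattern $HLH$, whereas the Markov chain formulation used in~\cite{KRS} can
be set up for other constrained systems as well.

\appendix[Proof of Theorem~\ref{thm:KRS}]

The last term of~\eqref{eq:main} depends only on $\brho$. By
Theorem~\ref{thm:main} for the ternary alphabet, it equals
$\capa(\Sys_{3;1,1},\brho)$, which proves~\eqref{eq:reduce}.

Put $\lambda=1/\alpha_L>0$ and $y=\alpha_I/\alpha_L$. Since
$\alpha_L+\alpha_I+\alpha_H=1$,
\[
\lambda-y-1=\frac{\alpha_H}{\alpha_L} \; ,\qquad
\lambda^2-\lambda+y+1=\frac{1-\alpha_L\alpha_H}{\alpha_L^2} \; .
\]
Substituting these shows that the right-hand side of~\eqref{eq:KRS} is the
last term of~\eqref{eq:main}. It remains to identify $\lambda$ and~$y$.
Let $d=1-2\rho_L$, so that $\alpha_L(t)=\rho_L+d\,t$.

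\emph{Case 1: $d\ne0$.} From $\lambda-2=d(1-2\theta)/\alpha_L$ we get
$y=\rho_I(\lambda-2)/d$. Each $x>0$ equals $1/\alpha_L(t)$ for a unique
real~$t$, and then
\begin{align*}
\rho_Lx-1&=-d\,x\,t \; ,\\
(\rho_L-\rho_H)x-(1-2\rho_H)&=-d\,x\,\alpha_H(t) \; .
\end{align*}
Hence
\[
Z(x)=d^2x^3f(t) \; ,
\]
and in particular $Z(\lambda)=0$. Moreover, $Z(x)>0$ whenever $t<\theta$.
Indeed, $f(t)>0$ holds for $0\le t<\theta$ by the choice of $\theta$, and
for $t<0$ because $\alpha_L(t)=1/x>0$.

If $d>0$, then $t<\theta$ means $x>\lambda$, so $\lambda$ is the largest
real root of~$Z$. If $d<0$, then $t<\theta$ means $0<x<\lambda$, so
$\lambda$ is the smallest positive root. In this case there is no root
$x\le0$: the first summand of $Z(x)$ is positive for $x<0$, and
$Z(0)=(1-2\rho_H)^2>0$ since $\rho_H<\frac12$.

\emph{Case 2: $d=0$.} Now $\alpha_L=\frac12$, so $\lambda=2$,
$\alpha_H=(1-y)/2$, and $2\theta=\alpha_H^2$. Therefore
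\[
y=2\rho_I(1-2\theta)=\tfrac12\rho_I(3+2y-y^2) \; .
\]
If $\rho_I=0$, then $y=0$. Otherwise $y>0$ and $1/\rho_I=2(1+\tau)$, so
$y$ is the positive root of $y^2+2(1+2\tau)y-3=0$, namely
$2\sqrt{1+\tau+\tau^2}-1-2\tau$. \qed

\end{document}
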